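# A (7/3 + ε)-Approximation for Real-time Scheduling to Minimize Machine Busy Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs with release times, due dates, processing times and capacity demands are to be run non-preemptively on an unlimited supply of identical capacitated machines. The objective is to minimize the total time for which the machines are busy. Khandekar, Schieber, Shachnai and Tamir gave a 5-approximation for this problem, and Chang, Khuller and Mukherjee gave a 3-approximation for unit demands.

For every fixed ε > 0, we give a deterministic polynomial-time (7/3 + ε)-approximation for arbitrary windows, processing times and demands. The algorithm is offline, and the jobs are not moldable. The proof splits the machines of an optimal schedule so that jobs whose windows overlap heavily gain room in both time and capacity. A dynamic program then searches the schedules of this form.

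## 1 Introduction

A machine that runs several jobs at once often costs about as much as a machine that runs only one. A scheduler can therefore save by making jobs overlap, as far as their time windows and the machine capacity permit.

The input consists of n jobs. Job j has a *window* [r_j, d_j], a *length* 0 < p_j ≤ d_j − r_j, and a demand. We divide all demands by the machine capacity g and call the result h_j ∈ (0,1] the *height* of j. A schedule gives each job a machine and a half-open interval of length p_j inside its window. The *load* of a machine, which is the total height running on it, may never exceed 1. Any number of machines may be used. The cost is the sum, over machines, of the time during which the load is positive. Following [7], we call this the *real-time scheduling problem* and denote the minimum cost by OPT.

### 1.1 Applications

Busy time models the energy used by a cluster and the rent paid for cloud servers. It also models switching costs in optical line networks [5, 7]. Windows describe work that can be deferred, and heights describe requests of different sizes.

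### 1.2 Related Work

For *interval jobs*, where d_j = r_j + p_j, and unit demands, Flammini et al. [5] showed that a greedy algorithm has ratio 4. The algorithms of Alicherry and Bhatia [1] and of Kumar and Rudra [8] have ratio 2. Chen [4] recently gave an approximation scheme for this case when g is fixed. For interval jobs with arbitrary demands, Ren and Tang [10] obtained ratio 4.

For general windows and demands, Khandekar et al. [7] gave a 5-approximation and showed that a ratio below 3/2 is NP-hard. Chang, Khuller and Mukherjee [3] obtained ratio 3 for unit demands, which is still the bound quoted in [9]. We know of no better published ratio for either case. Both algorithms fix the start times by solving the problem with infinite capacity, and then pack the resulting intervals.

We use several known ideas:

- The shifting technique is due to Hochbaum and Maass [6], and linear grouping to Fernandez de la Vega and Lueker [11].
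- Chen [4] also separates lengths into bands and clears short jobs away from the endpoints of long ones. Steps 2 and 3 in Section 3.1 are a version of this for arbitrary heights.
- Lemma 2.1 is in the spirit of the high-load bounds in [8] and the boxing method of Buchsbaum et al. [2].
- The charging to tripled intervals in Section 2.3 comes from [5, 7].
- Enumerating O(log n) integers of sum O(log n) in polynomial time is a device used by Chekuri and Khanna [12].

### 1.3 Our Results

**Theorem 1.1** *For every fixed ε > 0, the real-time scheduling problem has a deterministic polynomial-time (7/3 + ε)-approximation algorithm.*

This improves the ratio 5 of [7], and also the ratio 3 of [3] for unit demands. The exponent of the running time grows very quickly with 1/ε. We do not treat the moldable extension of [7], and we do not claim that 7/3 is optimal.

The proof uses *relaxed schedules*, defined in Section 2.2. In a relaxed schedule some jobs are rounded, and work may be left out at a penalty. Its *value* is its busy time plus its penalties. A relaxed schedule is *normal* if it meets certain discreteness conditions. The definitions involve a parameter θ, which takes one of 1/ε values. The following three statements hold for fixed ε, after the preprocessing of Section 1.4.

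**Theorem 1.2** *A relaxed schedule of value V can be converted in polynomial time into a feasible schedule of cost at most V + O(ε)·OPT.*

**Theorem 1.3** *For some value of θ, there is a normal relaxed schedule of value at most (7/3 + O(ε))·OPT.*

**Theorem 1.4** *Given θ, if there is a normal relaxed schedule of value V, then a relaxed schedule of value at most (1 + O(ε))V + O(ε)·OPT can be found in polynomial time.*

Theorem 1.1 follows by trying every θ and rescaling ε.

The ratio arises in Theorem 1.3. Where few windows of similar jobs overlap, a dynamic program can track the jobs exactly. Where many overlap, it must round their lengths and heights. We put these two kinds of jobs on separate copies of each optimal machine, which costs a factor of 2. Some jobs have to change sides, and resolving the resulting conflicts costs another 1/3.

**Organization:** Section 1.4 collects some tools. Sections 2, 3 and 4 prove Theorems 1.2, 1.3 and 1.4.

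### 1.4 Preliminaries

Let n ≥ 2, and let ε ≤ 1/16 be a negative power of two. The notation O(·) hides absolute constants, and O_ε(·) hides constants that depend on ε.

The *work* of job j is w_j = h_j p_j. The total work is at most OPT. The *span* of a family of intervals is the length of its union. To *triple* an interval is to extend it by its own length on both sides. Job j *fits* in [s,e) if it can run inside both this interval and its window, that is, if

$$p_j\le e-s,\qquad r_j+p_j\le e,\qquad d_j-p_j\ge s. \tag{1}$$

We may assume that each machine of an optimal schedule is busy in a single interval.

Let P be the largest length. Jobs shorter than εP/n get their own machines, at total cost at most ε·OPT. After scaling, the other lengths lie in [1, n/ε]. Next, shorten to 2nP every longer gap between consecutive window endpoints. A busy interval has length at most nP and cannot cross such a gap, so schedules of the two instances correspond by translating machines. All windows now lie in [0,T] for a polynomially bounded integer T.

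We use the following published result.

**Theorem 1.5** ([7, Theorem 2.1]) *Interval jobs of total work w and span S can be scheduled in polynomial time at cost at most S + 4w.*

**Observation 1.6** *Suppose that each member of a finite family of intervals with heights contains a point where the family has load at most x. Then the load is at most 2x everywhere.*

**Proof:** Fix such a point for each member, and consider the members containing a time t. Those whose point is at most t all contain the latest of their points. The others all contain the earliest of theirs. ■

**Observation 1.7** *Given intervals of total length S and an integer M ≥ 1, we can keep a subfamily that covers each point at most 2M times, so that the other intervals have span at most S/M.*

**Proof:** Extract, M times, a minimal subfamily with the same union as the intervals not yet extracted. Each such subfamily covers any point at most twice, and covers all the intervals that are left at the end. ■

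**Lemma 1.8** *Fix a negative power of two γ, and let K = γ^{2−2/γ}. Given jobs with fixed intervals, we can find in polynomial time a shift o and numbers x_b (b ∈ ℤ), with x_{b+1} = Kx_b/γ², that have the following property.*

*Put Δ_b = γx_b, and call the intervals o + [kΔ_{b+1}, (k+1)Δ_{b+1}), k ∈ ℤ, the* frames *of band b. Except for jobs carrying at most a 4γ fraction of the work, every job has a* band *b such that x_b ≤ p_j < Kx_b and its tripled interval lies in one frame of band b.*

**Proof:** Take x_b = γ^{−2(i+b/γ)} with i uniform in {0, …, 1/γ − 1}. A given length lies in no band with probability γ. Take o uniform modulo the largest relevant frame length. Frames of band b have length Kx_b/γ, so a tripled interval is cut with probability at most 3γ. There are only polynomially many different outcomes, and we take the best. ■

## 2 Relaxed Schedules: Theorem 1.2

### 2.1 Interval Jobs of Small Span

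**Lemma 2.1** *There is an absolute integer constant B₀ such that interval jobs of total work w and span S can be scheduled in polynomial time at cost at most (7/3)w + B₀S.*

**Proof:** Apply Lemma 1.8 with γ = 1/64. By Theorem 1.5, the exceptional jobs cost at most S + w/4.

Extend each other job of band b so that its endpoints lie in o + Δ_bℤ. Work and span grow by a factor of at most 1 + 2γ. The jobs of band b in one frame now have at most B distinct intervals, for an absolute constant B. Each job of a higher band either contains this frame or misses it.

Call a machine *underfull* at a given time if its load is in (0, 1/2]. We process the bands from the highest down, and keep at most B machines underfull at every time.

Consider a frame. For each of its intervals, start with the jobs on that interval as singleton sets, and merge two sets as long as both have height at most 1/2. Give each set of height more than 1/2 its own machine. At most B sets remain. Put them on distinct machines, using the machines that are underfull in this frame before opening new ones. This respects the capacities and preserves the invariant.

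Hence the number of busy machines at any time is at most twice the total load plus B. The coefficient of w in the total cost is 2(1 + 1/32) + 1/4 < 7/3. ■

### 2.2 Units, Slots and Items

**Constants.** Let θ ∈ {ε, ε², …, ε^{1/ε}}, τ = εθ and Λ = 16/θ. The other constants do not depend on θ:

$$\sigma=\varepsilon^{2+1/\varepsilon},\quad \gamma=\sigma^2,\quad K=\gamma^{2-2/\gamma},\quad \lambda=\frac{\gamma^2}{64K},\quad C_1=\frac{B_0}{\varepsilon},\quad M=\frac{C_1}{\sigma},\quad C=\frac{12M^2}{\sigma}.$$

Three more constants η, 1/Q and β, all negative powers of two, are chosen in this order in Section 3.4. Finally, δ = σ³λβ. Note that σ ≤ ετ and Λσ ≤ ε.

**Cheap jobs.** While there is an interval I ⊆ [0,T] with integer endpoints such that the unmarked jobs fitting in I have work at least C₁|I|, mark those jobs. Marked jobs are *cheap*, and the others are *dear*. The intervals used have total length at most OPT/C₁. By Lemma 2.1,

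$$\text{any set of cheap jobs of work } w \text{ can be scheduled at cost at most } \tfrac73w+\varepsilon\,\mathrm{OPT}. \tag{2}$$

**Units.** A job of height at least δ is a *wide unit*. Its rounded height ĥ is the smallest number (1+σ)^{−i} ≥ h_j with i ≥ 0 an integer. Every other job is replaced by ⌊h_j/a⌋ units called *atoms*, each of height ĥ = a = δ/n. A unit inherits the window, length and mark of its job.

**Slots.** A *slot* is an interval [y, y + i2^e), where i and e are integers, 1/λ ≤ i < 2/λ, and y ∈ 2^eℤ. Both halves of a slot are slots.

The rounded length ℓ of a unit of length p is the smallest slot length that is at least (1+2λ)p. Then ℓ ≤ (1+4λ)p, and every interval of length p lies in a slot of length ℓ. Such slots have endpoints in λℤ.

The *range* of a unit is the set of slots of length ℓ in which it fits. We identify these slots with their starting points, which are consecutive grid points. The *type* of a unit consists of ℓ, ĥ and its mark. There are L = O_ε(log n) rounded lengths and O_ε(L) types.

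**Dense units.** For each type, while some slot lies in the ranges of unclustered units of total rounded height at least C, make those units a *cluster*. Clustered units are *dense*, and the others are *sparse*.

All dense units are cheap. Indeed, dear units of one type and total rounded height x that share a slot have work at least xℓ/2. They fit in an integer interval of length at most 3ℓ, so x < 6C₁ < C.

**Items.** For each type of atom, repeatedly form a *pack* of exactly η/a unpacked sparse atoms whose ranges share a slot. The sparse atoms left over are *loose*.

Order each pack in three ways: by p, by r + p, and by d − p. Cut each order into Q equal blocks. The atoms that share all three blocks form a *sort*. Divide each sort into as many *bundles* of exactly β/a atoms as possible. An *item* is a bundle or a single sparse wide unit.

**Definition 2.1** A *relaxed schedule* consists of machines, each with a time interval. Some machines are designated as *hosts*. Each unit is placed at most once, inside the interval of a machine, in one of two ways:

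- in a slot of its range, where it occupies height ĥ; or
- together with its whole item, in an interval of length at most 2ℓ in which every unit of the item fits. The item occupies its true height throughout this interval.

Two conditions must hold.

- **(R1)** The load of a host is at most 1 − θ/2. The load of any other machine is at most 1, and at most 1 − 2σ whenever an atom runs on it.
- **(R2)** Every job fits in the interval of some host.

The *penalty* of a unit is (7/3)ĥℓ if it is cheap and Λĥℓ if it is dear. The *value* of the schedule is the total length of the machine intervals plus the penalties of the unplaced units.

To *drop* a unit is to leave it unplaced. Since ĥℓ ≤ (1+ε)hp, units of total work O(σ)·OPT have total penalty O(ε)·OPT. We call such a set of units *negligible*.

Let 𝒯 be the set of numbers y + y′, where y is a point of λℤ ∩ [−T, 2T] or some r_j + p_j, and y′ is a sum of at most K/(γδ) job lengths, with repetitions allowed. This set has polynomial size. A *brick* is a set of max{1, ⌊σλ/(La)⌋} atoms.

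**Definition 2.2** A relaxed schedule is *normal* if the following hold.

- **(N1)** Every time lies in at most 3M² machine intervals.
- **(N2)** All machine intervals and item intervals have endpoints in 𝒯.
- **(N3)** A slot given to an atom of a bundle lies in the range of every atom of that bundle.
- **(N4)** On each machine, the atoms given any one slot form a whole number of bricks.

We will use the following form of linear grouping twice.

**Lemma 2.2** *Let Z be a set of units of one type whose ranges share a slot z. Order Z by the left ends of the ranges, and also by the right ends. Cut each order into blocks of at most m = ⌈|Z|/q⌉ units. Suppose that some units of Z hold slots in their ranges. After dropping at most 2|Z|/q of them, we can redistribute the slots among the other holders so that each unit's slot lies in the range of every unit sharing both of its blocks.*

**Proof:** Let u₁, u₂, … be the units holding slots at or after z, in the order of right ends. Let y₁ ≤ y₂ ≤ … be these slots, sorted. Then y_i is at most the right end of the range of u_i.

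Drop the first m − 1 units and give u_i the slot y_{i−m+1}. The unit u_{i−m+1} comes no later than the first unit in the block of u_i. So the new slot lies between z and the right end of every range in that block. Slots before z are treated symmetrically. ■

### 2.3 Rounding a Relaxed Schedule

**Proof of Theorem 1.2:** Placed wide units keep their machines. Every job made of atoms picks one of its atoms, independently and uniformly. If that atom is placed, the job reserves the atom's interval on the atom's machine. For now, take the job's height to be a⌊h_j/a⌋. The expected loads then equal the loads of the atoms.

Consider such a job j with reserved interval I. Look at the other jobs made of atoms on its machine whose intervals are at least as long as I. *Reject* j if, somewhere in I, their load exceeds its mean by more than σ/2.

This load has O(1/λ + 1/β) possible breakpoints in I. Indeed, the relevant slots have endpoints on a grid of spacing more than λ|I|/2, and at most 2/β relevant bundles meet I. At each point the variance is at most δ. By Chebyshev's inequality, j is rejected with probability O(δ/(σ²λβ)) = O(σ).

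At any time on any machine, the test passed by the surviving job with the shortest reserved interval shows that the surviving load exceeds the load of the atoms by at most σ. Restoring the true heights adds at most na ≤ σ. By (R1) all capacities are respected, and every host has free capacity at least θ/4. Each surviving job runs somewhere inside its reserved interval.

Let w_c and w_d be the work of the cheap and the dear jobs that remain unscheduled. Rounding down to atoms lost work at most naP ≤ σ·OPT. Hence

$$\mathbb E\left[\tfrac73w_c+\Lambda w_d\right]\le \text{total penalty}+O(\varepsilon)\,\mathrm{OPT}.$$

The Chebyshev estimate behind this bound is the expectation of a polynomial of degree three in the indicators of the choices. The method of conditional expectations therefore achieves the bound deterministically.

The remaining cheap jobs are scheduled using (2). For each remaining dear job, use (R2) to fix a host and an interval in it. Insert these jobs from longest to shortest, accepting a job if the inserted load on its host stays at most θ/4.

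Let φ(t) be the total height of these dear jobs whose tripled intervals contain t. If a job is refused, then it and some jobs at least as long that intersect it have total height more than θ/4. So φ > θ/4 throughout its interval. Since ∫φ = 3w_d, the refused jobs have span at most 12w_d/θ. By Theorem 1.5 they cost at most (12/θ + 4)w_d ≤ Λw_d. ■

## 3 Splitting an Optimal Schedule: Theorem 1.3

We start from an optimal schedule in which every unit runs where its job runs. We write |μ| for the busy time of machine μ. Heights are true heights unless stated otherwise.

### 3.1 Cleaning

**Step 1.** Apply Observation 1.7 to the busy intervals with parameter M, and drop all units on the machines that are not kept.

The cheap units of a removed machine μ have penalty at most (7/3)(1+ε)|μ|. Enlarge each component of the union of the removed intervals to integer endpoints. The resulting intervals have total length at most 3·OPT/M. By the marking rule, the dropped dear units have work at most 3C₁·OPT/M, which is negligible. We open an empty host on each enlarged interval, so that the jobs of the removed machines satisfy (R2).

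**Step 2.** Apply Lemma 1.8 to the remaining units, and drop the exceptional ones. They are negligible.

**Step 3.** Fix a kept machine μ and a frame F of band b. A unit of μ in a band b′ > b is *close* to F if it has an endpoint within distance Δ_{b′} of F. If the close units have total height more than σ, drop all band-b units of μ in F.

Let φ(t) be the total height of the units of μ that have an endpoint within 2Δ_{b′} of t, where b′ is the band of the unit. Then φ > σ on every emptied frame, while ∫φ ≤ 8γ|μ|. So the dropped work is at most 8σ|μ|. We obtain the following property.

**(P1)** A unit of μ of height more than σ is not close to the frame of any remaining lower-band unit of μ.

**Step 4.** For each dense unit, let s be the total height of the sparse units running on its machine when it starts. Let s′ be the same total with one highest sparse unit omitted, if there is one.

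The intervals [τ, θ) for the different values of θ are disjoint. So we can choose θ such that the dense units with s or s′ in [τ, θ) have work at most 2ε·OPT. Drop these units. They are cheap, so their penalty is O(ε)·OPT.

**Step 5.** Call a sparse unit *small* if its height is less than τ, and *large* otherwise. On each kept machine μ, drop a minimal set of small units whose load is at all times at least min{τ, load of the small units}.

By minimality, each member of this set contains a point where the set has load less than 2τ. By Observation 1.6 its work is at most 4τ|μ|. Its penalty is therefore O(Λτ)|μ| = O(ε)|μ|. We also obtain the following.

**(P2)** Whenever a remaining small unit runs on μ, the remaining load of μ is at most 1 − τ.

### 3.2 Separating Dense and Sparse Units

We replace each kept machine μ by a host with the same interval and a sequence of *ordinary* machines. No unit moves in time yet.

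```
Procedure Split(μ)
Start with an empty host and an empty current ordinary machine.
Scan the units of μ by start time. Loads refer to the start of the
scanned unit, and include that unit.

(i)  A dense unit goes to the host if the load there would be at most 1−θ.
     Otherwise, drop it if its height is at most θ.
     Otherwise, it opens a new current ordinary machine as its LEADER.
     A leader of band b is ACTIVE from its start until Δ_b/2 before its end.

(ii) A sparse unit goes to the current ordinary machine, unless that
     machine has an active leader and its load would exceed 1−τ.
     In that case the unit goes to the host as a GUEST.

After the scan, drop every dense unit on the host that runs at the
start of a guest.
```

**Lemma 3.1**

(a) *Guests are large and pairwise disjoint. The host has load at most 1 − θ. At the start of a guest, no other unit runs on the host.*

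(b) *When a leader starts, all units on earlier ordinary machines have ended.*

(c) *Suppose that t precedes the end of a leader's active period, and that some sparse units run on its machine at t. Then these units and the leader have total height at most 1 − τ.*

(d) *The units dropped by the procedure have penalty O(ε)|μ|.*

**Proof:** (a) When a guest starts, it and the units on the current ordinary machine have total height more than 1 − τ. By (P2) the guest is large. Everything else running then has total height less than τ, so it includes no other guest. Thus guests are disjoint, and after the final dropping each guest is alone on the host when it starts.

A guest intersects a leader, so its height is less than 1 − θ. The load bound follows by considering, at any time, the last scanned unit running on the host.

(b) When a leader starts, it and the units on the host have total height more than 1 − θ. All other units that ran on μ at this time, including dropped ones, therefore have total height less than θ. In particular, no earlier leader is running.

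Consider the values s and s′ of the new leader. If no guest is running, then s < θ, and so s < τ by Step 4. Step 5 then dropped every sparse unit running at this time.

If a guest is running, then s′ < θ, and so s′ < τ. The guest is large, so it must be the unit omitted from s′. Step 5 again dropped all the other sparse units.

(c) Apply rule (ii) to the last scanned of these sparse units.

(d) The units dropped in rule (i) have load at most 2θ at the start of any one of them. The units dropped after the scan have load less than τ at the start of any guest. All these units are cheap, so Observation 1.6 gives the bound. ■

The next lemma shows that the host units just before and just after the start of a guest may safely overlap.

**Lemma 3.2** *Let a guest of band b start at time t, and put ρ = Δ_b/2. Let Z⁻ be the set of band-b host units that end in (t − ρ, t], and let Z⁺ be the set of those that start in (t, t + ρ]. Then h(Z⁻) + h(Z⁺) ≤ 1 − θ + τ.*

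**Proof:** Let X consist of the guest and the units that were running on the current ordinary machine when the guest was scanned. Then h(X) > 1 − τ, and X is disjoint from Z⁻ and Z⁺.

By (P1), applied to the guest, every unit of X has band at least b. So it has length more than 2ρ, and runs at t − ρ or at t + ρ. The leader in X is active at t, so it runs at t + ρ. All of Z⁻ runs at t − ρ, and all of Z⁺ runs at t + ρ.

If the leader also runs at t − ρ, add the capacity constraints of μ at these two times. The leader is counted twice, so

$$h(Z^-)+h(Z^+)\le 2-h(X)-\theta<1-\theta+\tau .$$

Otherwise the leader starts after t − ρ, and hence so does all of X. Then all of X runs at t + ρ, which gives h(Z⁺) < τ. Lemma 3.1(a) gives h(Z⁻) ≤ 1 − θ. ■

### 3.3 Making Room for Dense Units

From now on, each endpoint of a band-b unit moves by at most Δ_b in total, so the unit stays in its frame. We will also permute units of the same type among their positions. This does not change any rounded load, and in load estimates we identify a position with the unit that first held it.

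Fix a new machine and a frame F of band b. The *base* of F consists of the higher-band units of this machine that originally meet F and are not close to it. They originally run throughout F, and a leader among them is active throughout F. A *clique* of F is a set of band-b units of this machine in F whose current intervals pairwise intersect, and hence share a point. Step 3 gives the following.

**(P3)** Let b be the lowest band running on a machine at time t, and let F be the frame of band b containing t. The units running at t consist of a clique of F, units of the base of F, and close units of total height at most σ.

To *push* a dense unit of band b *right*, scale its interval by the factor 1 + 8λ about the left end of its frame. Then choose a slot of length ℓ inside the image. Such a slot exists because (1+8λ)p ≥ (1+λ)ℓ. Pushing *left* uses the right end of the frame instead. Pushing has three properties:

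- An endpoint moves by at most 8λKx_b/γ + 8λKx_b ≤ Δ_b/4.
- Disjoint units of one frame that are pushed in the same direction stay disjoint.
- A unit pushed right does not start earlier, and a unit pushed left does not end later.

The chosen slot may lie slightly outside the range of the unit. We correct this in Section 3.5.

**Lemma 3.3** *We can move some host units to extra machines of total busy time at most |μ|/3, measured before pushing, and then push all dense units other than leaders, so that the following holds. On the host and on each extra machine that holds dense units, any clique of a frame together with its base has height at most 1 − θ + τ. Every other extra machine holds a single guest.*

**Proof:** Let G be the union of the intervals of the guests.

*Case 1: |G| ≥ 2|μ|/3.* Remove from the host all dense units that start outside G. None of them runs at the start of a guest, so they lie entirely outside G. Give each component of their union an extra machine. These machines have total length at most |μ|/3. Push all dense units of the host and of the extra machines left. The extra machines acquire no new cliques, so Lemma 3.1(a) gives the bound for them.

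*Case 2: |G| < 2|μ|/3.* For each band and each of its frames, number the guests of that band in the frame from left to right. Move either the odd or the even ones, whichever have the smaller total length, to machines of their own. This costs at most |G|/2 < |μ|/3. The directions of pushing are specified below.

In both cases, fix a frame F of band b. Let g₁, g₂, … be its band-b guests, including removed ones, with start times t₁ < t₂ < …. No host unit originally has any t_i in its interior. These times therefore divide the band-b host units of F into *parts*, with g_i in the part that begins at t_i. In Case 2, push the dense units of a part right if the part begins with a guest that stays. Push all other dense units of the host left.

We first show that no new intersection arises within a part. This is clear for two dense units. In Case 2 it also holds for a guest and a dense unit, because the dense unit starts after the guest starts and is pushed right.

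In Case 1, suppose that a dense unit in the part of g_i newly meets g_i. It originally starts within Δ_b/4 after g_i ends. Since it stayed on the host, it starts while some other guest g′ is running. There are three possibilities, and each is contradictory:

- If g′ has a lower band, then g_i is close to the frame of g′, contrary to (P1).
- If g′ has a higher band, then g′ starts inside F, contrary to (P1).
- If g′ has band b, then the dense unit belongs to a later part.

So a clique within one part was a clique before pushing. By Lemma 3.1(a), it and the base have height at most 1 − θ.

Now consider a clique with members on both sides of some t_i, and let t be a common point of its members. Then |t − t_i| ≤ Δ_b/4. The guest g_i is not a member: if it stayed, the dense units of the preceding part were pushed left, so every unit before t_i still ends by t_i. Hence the clique is contained in the set Z⁻ ∪ Z⁺ of Lemma 3.2 for g_i. The base is empty, since its units would run at t_i. Lemma 3.2 gives the bound. ■

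Each leader receives the last slot of length ℓ that ends no later than its active period does. Its endpoints move by at most Δ_b.

### 3.4 Rounding Sparse Units

Sparse wide units are placed as items in their current intervals. Sparse atoms all lie on ordinary machines. For each of them, fix an *enclosing slot* of length ℓ that contains its interval.

**Few packs per frame.** The atoms of one band and frame give rise to at most N₀ pairs of a type and an enclosing slot, where N₀ depends only on γ and λ. Choose η ≤ σ/N₀. The loose atoms of a frame then have total height at most ηN₀ ≤ σ.

In each pack, order the remaining atoms by enclosing slot, and drop the first and the last ση/a of them. This is negligible. The ranges in a pack share a slot, so every surviving enclosing slot lies in the ranges of at least ση/a atoms of its pack. On the other hand, the sparse atoms of one type whose ranges contain a given slot have total height less than C. Hence at most N₁ = CN₀/(ση) packs have atoms in a given frame.

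A *portion* is the set of atoms of one pack in one frame on one machine. Its atoms are *heavy* if it has height at least σ/N₁. All other sparse atoms, including loose ones, are *light*. A pack has at most N₁/σ heavy portions. The light atoms of one frame and machine have total height at most 2σ.

**Light atoms.** Place each light atom in its enclosing slot. Apply Lemma 2.2 with q = Q to each pack, using the orders by r + p and by d − p. These agree with the orders by left and right ends of ranges. We will have Q ≥ 1/σ, so the loss is negligible. The slot of each packed light atom now lies in the range of its entire sort.

**Heavy atoms.** On each machine, put *marks* in each frame of band b at spacing Δ_b/2, including both ends. Also put a mark at every (σ/a)-th endpoint of the heavy atoms there, in sorted order. These atoms have total height at most K/γ, so the number of marks is at most a constant N₂ that depends only on σ and γ.

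Extend each heavy atom outward to the nearest marks. We call the resulting interval, together with its machine, a *box*. An atom that newly covers a time t has an endpoint strictly between the two marks around t. So the atoms that newly cover t have total height at most σ.

A pack uses at most N₃ = N₁N₂²/σ boxes. Choose Q ≥ N₃/σ and β ≤ ση/(Q³N₃).

Drop a heavy atom if some atom of its sort does not fit in its box. Each inequality in (1) splits at most one block of the corresponding order. So each box loses height at most 3η/Q from the pack.

Next, round the number of atoms of each sort in each box down to a multiple of β/a. These two operations drop height at most 4ση from each pack, which is negligible.

Every box or slot held by an atom of a sort now suits the whole sort. We can therefore permute each sort so that its atoms in boxes form whole bundles, and we place these bundles as items. Condition (N3) holds.

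**Claim 3.4** *On an ordinary machine, consider a clique of a frame together with its base. After small units of total height at most 3σ are set aside, the rest has height at most 1 − τ, or consists of large sparse units of total height at most 1, or is a leader alone.*

**Proof:** Let t be a common point of the clique. Set aside its light atoms, and its heavy atoms that did not originally contain t. Every sparse unit in the rest originally ran at t. If the rest contains the leader, then t precedes the end of the active period, and Lemma 3.1(c) applies. Otherwise use (P2) and the capacity of μ. ■

**Endpoints.** Fix a machine and a frame, and treat the endpoints of the items of that frame as variables. Require that:

- each variable is at least its current value rounded down to λℤ;
- all current weak inequalities between the variables are preserved;
- the first two inequalities of (1) hold for every unit of every item.

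The current values satisfy this system of lower bounds and difference constraints. So it has a least solution, and we adopt that solution.

No endpoint increases, so the third inequality of (1) still holds. No endpoint moves past a point of λℤ. Hence no new intersection arises with a slot or between two of these items, and there are no new cliques. There are at most K/(γδ) items in question. Each value in the least solution is a lower bound plus a sum of lengths along a simple path of constraints, so it lies in 𝒯.

### 3.5 Completing the Schedule

**Proof of Theorem 1.3:** We first verify (R1). By (P3) and Lemma 3.3, the hosts and the extra machines with dense units have load at most 1 − θ + τ + σ. Rounding the heights adds at most σ, so the rounded load is at most 1 − θ/2. A machine holding a single guest has load at most 1 and holds no atom.

On an ordinary machine, combine (P3) with Claim 3.4. At times when the first alternative of the claim holds, the rounded load is at most 1 − τ + 5σ ≤ 1 − 2σ. At all other times, the running small units have total height at most 4σ. Drop every small unit that runs at such a time. This removes whole items, and it is negligible by Observation 1.6. At those times the load is now at most 1 and no atom runs.

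Extend the machine intervals to contain the moved units and to have endpoints in λℤ. Each grows by a factor of at most 1 + 4γ. By Lemmas 3.1(b) and 3.3, the host, the ordinary machines and the extra machines obtained from μ have total length at most

$$(1+4\gamma)\left(1+1+\tfrac13\right)|\mu|. \tag{3}$$

Every job of μ fits in the host, so (R2) holds. So does (N2).

For (N1), apply Observation 1.7 to all the new machines with parameter M². The removed machines have a union H of length O(OPT/M²). Drop their units, and open an empty host on each component of H. At least half of the original interval of each dropped position lies in H. At most 2M machines kept in Step 1 were busy at any time. So the dropped work is O(M|H|), which is negligible.

Next we move the dense units into their ranges. Each holds a slot that starts within ℓ of its range. Consider a cluster with common slot z. As in Lemma 2.2, let u₁, u₂, … be the holders of slots at or after z, ordered by right ends, and let y₁ ≤ y₂ ≤ … be these slots. Then y_i exceeds the right end of the range of u_i by at most ℓ.

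By (N1), at most m = ⌊6M²/ĥ⌋ of these slots start in any closed interval of length ℓ. Hence y_{i−m} < y_i − ℓ, and y_{i−m} lies in the range of u_i. Drop the first m units, give u_i the slot y_{i−m}, and treat the slots before z symmetrically. The cluster loses rounded height at most 12M² = σC, so the total loss is negligible.

Finally, round the number of atoms in each slot of each machine down to whole bricks, which gives (N4). At most 2L/λ distinct slots contain a given time. So the dropped load on a machine is at most 2σ, which is negligible.

A machine μ of the optimal schedule contributes (7/3 + O(ε))|μ| to the value: through penalties if Step 1 removed it, and through (3) otherwise. All other contributions sum to O(ε)·OPT. ■

## 4 Finding a Relaxed Schedule: Theorem 1.4

We use dynamic programming on a binary decomposition of the time axis. The decomposition is chosen so that O_ε(log n) bits suffice for each state. In this section, the range of an atom in a bundle means the intersection of the ranges in that bundle, as (N3) allows.

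### 4.1 The Decomposition

Each node v has an open interval, called its *cell*. The root cell contains 𝒯. A node whose cell has no point of 𝒯 is a leaf. Any other cell is divided at a point, its *cut*, into the cells of two children.

A closed interval that lies in the root cell and meets 𝒯 is *owned* by the highest node whose cut it contains. It lies in the cell of that node. A job is owned through its window. Machines, slots and placed items are owned through the closures of their intervals.

**Groups.** The *territory* of a range is the union of the closures of its slots. A unit is owned by the owner of its territory.

Divide the units owned by v according to their type and the first slot of their range whose closure contains the cut. Cut each resulting set into blocks as in Lemma 2.2, with q = 1/σ and at most q blocks in each order. The units that share both blocks form a *group*. A node owns O_ε(L) groups. The range of a group is the intersection of the ranges of its units.

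A group is *live* at its owner, and at each descendant whose cell contains an endpoint of the group's territory. Its *age* at such a node is the distance from the owner. A group is live at no more than two nodes of each age. The cell of any other descendant either misses the territory or lies inside it.

**Pins.** For each power of two x, consider the jobs with length in (x/2, x]. The earliest-due-date greedy rule selects pairwise disjoint windows among them whose right endpoints meet all their windows. We call these endpoints *pins* and give each of them weight x². Let Ω(v) be the total weight of the pins in the cell of v. Every job owned by v has length at most √Ω(v).

**Cuts.** We build the tree from the root. Depending on the depth modulo 3, the cut is a weighted median of one of the following sets in the cell:

0. the points of 𝒯, with equal weights;
1. the pins;
2. the territory endpoints of groups owned by proper ancestors, each of weight 2^{age/6}.

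Each child cell receives at most half of the weight. If the set is empty, we cut at any point of 𝒯 in the cell.

The tree has depth D = O_ε(log n), and hence polynomial size. Along every path, Ω at least halves every three levels. Over three levels, the total weight Φ of the last set becomes at most Φ/√2 + O_ε(L). So Φ = O_ε(L) throughout, and at every node

$$\sum_{\text{live groups}}(\text{age}+1)=O_\varepsilon(\log n). \tag{4}$$

### 4.2 Labels and Spare Slots

An item is *near* t if the window of each of its units is within distance 2ℓ of t. These points t form an interval, which contains every possible placement of the item and the territory of its units.

Only O_ε(L) items are near a given t. Indeed, each of their units fits in a slot that starts within 3ℓ of t. There are O(1/λ) such slots per type, each admits sparse units of total height less than C, and every item has height at least δ.

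The *label* of a point t records:

- the machines, placed items and occupied slots whose closed intervals contain t, with slots recorded by machine, height and multiplicity but not by occupant;
- for each item near t, whether it is placed as an item, and whether its interval starts by time t.

Normal schedules have only polynomially many possible labels. There are O_ε(1) machines, placed items and wide slots at t, each with polynomially many choices. The bricks form a multiset of size O_ε(L) over O_ε(L) kinds. The second part takes O_ε(L) bits.

The two ends of the root cell get empty labels. At each leaf, we check that the labels at its two ends agree and that (R1) holds between them. We also check that placements lie inside their machine intervals. An item's "started" bit must change exactly at the start of its placement, and the item must start exactly when it is marked as placed. Labels that pass all leaf checks describe machines, items placed at most once, and slots, all satisfying (R1). It remains to assign units to the slots and to enforce (R2).

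A *chain* consists of the slot sizes with a fixed height and lengths i2^e for a fixed i. There are O_ε(1) chains, and the following notions apply to each chain separately.

For a multiset A of lengths, let A(s) be the total length of its members of length at least s. Write A ⪯ B if A(s) ≤ B(s) for all s. In that case, slots with the lengths in A can be cut out of slots with the lengths in B. To do so, serve A from longest to shortest, first halving all unused longer slots down to the current length.

Call A *simple* if, for some U = i2^e, every A(s) is a multiple of U and the total length is at most 2DU/σ. Our multisets use L lengths and have polynomially bounded totals. So there are O_ε(log n) relevant values of U, and at most 2^{L+2D/σ} simple multisets for each. This is polynomial.

**Lemma 4.1** *For every multiset Y there is a simple multiset Σ ⪯ Y such that Y′ ⪯ Σ, where Y′ is obtained from Y by deleting at most a σ/D fraction of the total length.*

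**Proof:** Let S > 0 be the total length, and let U be the largest number i2^e ≤ σS/D. Put Σ(s) = U⌊Y(s)/U⌋. This leaves the members of length at least U unchanged. Shorter lengths divide U, so Σ is a simple multiset.

Delete the longest members of Y that are shorter than U, until their total is exactly U or none is left. For s < U we get Y′(s) = max{Y(U), Y(s) − U} ≤ Σ(s). ■

### 4.3 The Dynamic Program

For a group G that is live at v, a *permitted count* is a number in [0, |G|] that is a multiple of max{1, ⌊σλ2^{−age}|G|⌋}. A *state* of v consists of:

1. the labels at the two ends of its cell;
2. at most ε^{−3} *promised* host intervals, with closures inside the cell;
3. a permitted count for each live group not owned by v;
4. a multiset of *spare* slot sizes, which in each chain is a union of three simple multisets.

A state asserts that the promised hosts exist. It also asserts that the slots owned in the subtree of v can serve the stated number of units of each such group and still supply the spare sizes. This is in addition to the units served from groups owned in the subtree. Leaves have no promises, zero counts and no spare slots.

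```
Transition at a node v with cut t

(i)   Choose the label of t, and states of the two children with
      matching labels.

(ii)  Each interval promised at v must be a host in the label of t,
      or be promised at a child.

(iii) There are three sources of slots: the spare slots of each child,
      and the slots owned by v. Each live group takes a permitted count
      from each child whose cell lies in its territory, and from the
      copies of each slot of its height and range that is owned by v.
      Each source also passes on one simple multiset per chain.
      Check, using ⪯, that each source can supply all of this.
      The multisets passed on form the spare slots of v.

(iv)  Give each live group a permitted count that is at most its counts
      at the children plus what it took in (iii). If v owns the group,
      this is the number of its units that are served. It may not
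      exceed the number of its units that are not in placed items.

(v)   Consider the jobs owned by v that fit neither in a host of the
      three labels nor in an interval promised at v. If there are any,
      let α be their largest length, and buy an empty host [t−α, t+α).
```

The test in (iv) can be read from the label of t, because every item containing a unit owned by v is near t.

The cost of a transition is the length of the machines owned or bought at v, minus the penalties of the placed items and served units owned by v. By (4) and the counts of Section 4.2, there are polynomially many states and transitions. So we can minimize the total cost in polynomial time.

Every solution yields a relaxed schedule whose value is its cost plus the sum of all penalties. Indeed, a slot of the right size that is cut out inside the territory of a group lies in the range of that group, and cutting slots does not raise any load. All promises are kept by (ii). The window of a job considered in (v) contains t, so the job fits in the bought host. Hence (R2) holds.

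Now fix a normal schedule of value V, and let S ≤ V be the total length of its hosts. We construct a solution of the dynamic program that uses the labels of this schedule.

**Lemma 4.2** *The promises can be chosen so that the bought hosts have total length O(ε)S.*

**Proof:** Call a node *exposed* if its cell is not contained in a host interval. Nothing is bought at other nodes. We first show that

$$\sum_{v\text{ exposed}}\sqrt{\Omega(v)}=O(S). \tag{5}$$

Assign each pin to a host in which its job fits. Write √Ω(v) as the sum, over the pins in the cell, of the weight divided by √Ω(v).

Consider a host I. The pins of weight x² assigned to I come from disjoint windows. So there are at most 2|I|/x of them, and at most one lies outside the closure of I. Also x ≤ 2|I|. Hence the total weight assigned to I is at most 8|I|².

Since Ω decreases geometrically along paths, a single pin of weight x² contributes O(x) over all nodes. So the pins outside the closure of I contribute O(|I|) in total.

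An exposed cell that contains one of the other pins also contains an endpoint of I. Such cells lie on two paths. At each of them, these pins contribute at most min{√Ω(v), 8|I|²/√Ω(v)}. These terms sum to O(|I|), which proves (5).

Call a host *long at v* if its closure lies in the cell and its length is at least ε√Ω(v). Call v *crowded* if

- (A) some host that is long at v has length at least √Ω(v)/ε, or
- (B) more than ε^{−3} hosts are long at v.

At a node that is not crowded, promise all its long hosts. At a crowded node, promise those of its parent's promises whose closures lie in its cell (none at the root). A long host stays long at every descendant whose cell contains its closure, so these choices satisfy (ii).

Suppose that v is not crowded. Each job owned by v fits in some host. If that host is neither in a label nor promised, it is shorter than ε√Ω(v). So α ≤ ε√Ω(v), and by (5) these nodes cost O(ε)S.

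At a crowded node, α ≤ √Ω(v). In case (A), charge √Ω(v) to the host I in question. The nodes charging I lie on one path and have √Ω(v) ≤ ε|I|, so their charges sum to O(ε)|I|.

If only (B) holds, then √Ω(v) is at most ε² times the total length of the long hosts. Each of them has length between ε√Ω(v) and √Ω(v)/ε. For a given host, this happens at O(log(1/ε)) nodes. So these charges sum to O(ε² log(1/ε))S = O(ε)S. ■

**Proof of Theorem 1.4:** It remains to choose the counts and the spare slots. By Lemma 2.2, after a negligible loss, every unit placed in a slot holds a slot in the range of its group. That slot is owned in the subtree of the group's owner.

Say that a unit *passes* v if its slot is owned in the subtree of v and the territory of its group contains the cell of v. We process the nodes from the leaves up, dropping units as we go. Immediately after v is processed, two invariants hold:

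- The count of each live group equals the number of its remaining units whose slots are owned in the subtree of v.
- The sizes of the remaining units that pass v are ⪯ the spare slots of v.

At v, consider the units that pass one child, or the units whose slots are owned by v. These correspond to the three sources in (iii). Each such unit either belongs to a group that is live at v, or passes v.

For units of the first kind, round each number used in (iii) down to a permitted count, and drop the excess. For units of the second kind, apply Lemma 4.1 to each source, pass on Σ, and drop the deleted units. The checks in (iii) hold, by the second invariant at the children and because Σ ⪯ Y. Round down once more in (iv), again dropping the excess. Both invariants now hold at v.

A group G undergoes O(1/λ) roundings at each node where it is live. Each rounding loses at most σλ2^{−age}|G| units, so the group loses O(σ)|G| units in all. A unit takes part in Lemma 4.1 at most once per level, so those applications lose an O(σ) fraction of the total work. Both losses are negligible.

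Together with Lemma 4.2, this gives a solution of the dynamic program whose relaxed schedule has value at most V + O(ε)S + O(ε)·OPT. ■
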